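\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\esm}{\mathbf e}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Vanishing viscosity and selection\\ for stationary Mean Field Games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vanishing viscosity limit of the stationary Mean Field Games system on a finite network with arbitrary positive Kirchhoff weights. The Hamiltonians are $C^2$, with $H_{pp}>0$ and quadratic growth. The coupling is local, continuous on $[0,\infty)$, strictly increasing and unbounded. The distribution and the ergodic constant always converge, to limits which do not depend on the weights. The first order system does not in general determine the value function. We prove that the value functions converge for all but countably many values of the total mass (all but finitely many if the Hamiltonians are analytic). The limit is characterized by a balance of the barriers which separate the inhabited parts of the network, and some of these parts may be single vertices with no mass in the limit. A smooth example shows that convergence can fail at an exceptional mass.
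\end{abstract}
\begin{description}
\item[MSC 2020:] 35Q89, 35R02, 35B25, 49L25.
\item[Keywords:] mean field games, networks, transition conditions, vanishing viscosity, selection problem.
\end{description}

\section{Introduction}\label{intro}

In the theory of Mean Field Games (briefly, MFG) of \cite{hmc,ll}, the equilibria of a large population are described by a Hamilton-Jacobi-Bellman (HJB) equation for the value function $u$, coupled with a Fokker-Planck (FP) equation for the distribution $m$. On a network, these equations need transition conditions at the vertices. For the stationary second order system, Camilli and Marchi \cite{cm} derived such conditions from the behavior of the noise: a Kirchhoff condition with weights $\alpha_{ij}$ for $u$, and the dual conditions for $m$. They studied the case of equal weights. General weights and unbounded couplings were treated in \cite{adlt}, finite horizon problems in \cite{adlt2} and sticky vertices in \cite{bc}. First order MFG on networks, where these weights do not appear, have been studied by other methods in \cite{ammt,abgr}.

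This paper asks what remains of the system of \cite{cm}, and of its transition conditions, when the noise vanishes. For a single Hamilton-Jacobi equation with a comparison principle the answer is known. The Kirchhoff condition turns into a flux-limited condition, with a limiter $A_i$ determined by the Hamiltonians and the weights (see \cite{cms,im,in,ls}). The system presents two further difficulties. The density has boundary layers at the vertices, which act back on the HJB equation. Moreover, when the limit density has disconnected support, the first order system may admit a continuum of value functions, so that compactness does not yield convergence.

The second difficulty is a selection problem. For a single ergodic equation on the torus, it was solved in \cite{jkm,aips} when one hyperbolic component of the Aubry set is strictly preferred to the others. An example of Liu, Tran and Yu shows that convergence may otherwise fail (see \cite[Section 4.2]{mnt}). That mechanism cannot apply to a MFG in which congestion keeps several components occupied. For MFG with local coupling on the torus, stability of weak solutions with respect to the diffusion is proved in \cite{cgpt} for the evolutive system, without determining $u$ where $m=0$. Selection by vanishing \emph{discount} is studied in \cite{gmt,te}.

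We consider strictly convex Hamiltonians with quadratic growth and a local, strictly increasing, unbounded coupling; the precise assumptions are \eqref{H1}-\eqref{V}. We prove three results.
\begin{itemize}
\item The density, the fluxes and the ergodic constant converge. Their limits depend neither on the weights nor on the diffusion coefficients (Theorem \ref{thmA}).
\item For all but countably many values of the total mass, the whole family of value functions converges (Theorem \ref{thmB}). The limit is the unique first order solution whose drift leads from every uninhabited vertex to the inhabited set, and for which \emph{the lowest barrier out of any isolated part of the inhabited set equals the lowest barrier into it}. The inhabited set consists of the support of the limit density and of those vertices which trap a layer of agents of vanishing mass. The weights only decide which vertices are traps.
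\item The exceptional masses cannot be dispensed with, even for $C^\infty$ data on a network with two edges (Theorem \ref{thmC}).
\end{itemize}
We are not aware of earlier work on this limit for MFG on networks. The selection rule seems to be new also on the circle.

We use several known ideas: the monotonicity identity of Lasry and Lions \cite{ll}, the formulation of one-dimensional problems in terms of the flux \cite{gnp,abgr}, and the transition costs of Freidlin and Wentzell \cite[Chapter 6]{fw}. The balance condition is a nonlinear version of the max-balancing of weighted graphs of H. and M.H. Schneider \cite{ss}. The idea of destroying convergence by a potential which oscillates on finer and finer scales comes from the example of Liu, Tran and Yu. Apart from elementary facts on viscosity solutions, the only result used without proof is the well-posedness of the viscous system.

Section \ref{sec2} explains the limit problem heuristically. Section \ref{sec3} contains the statements and their proofs. The estimates which are uniform in the viscosity are proved in Appendix \ref{appendix}.

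\vskip 6mm
\noindent{\bf Networks.} A network $\G$ is a connected union of finitely many segments $e_j\subset\R^n$, $j\in J$, which meet only at their endpoints. The endpoints form the set of vertices $\cV=\{v_i\}_{i\in I}$, and $Inc_i:=\{j: v_i\in e_j\}$. Vertices of degree one are allowed. We identify $e_j$ with $[0,l_j]$ by arc length, denote by $u_j$ the restriction of $u$ to $e_j$, and denote derivatives along the edges by a prime. We put $\sigma_{ij}=1$ if $v_i$ is the initial point of $e_j$ and $\sigma_{ij}=-1$ if it is the final point. Thus $\pd_ju(v_i):=\sigma_{ij}u_j'(v_i)$ is the derivative in the direction leaving $v_i$. Lipschitz functions on $\G$ and functions in $H^1(\G)$ are continuous at the vertices.

Reversing $e_j$ changes the sign of $u_j'$ and of the flux $\Phi_j$ defined below, and replaces $H_j(x,p)$ with $H_j(l_j-x,-p)$. The equations and the assumptions are invariant under this operation, which we use freely. \emph{When working at a vertex, we orient the incident edges away from it. On an oriented interval or cycle, the coordinate follows the orientation.} The index $j$ is often omitted.

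\section{A formal derivation of the limit problem}\label{sec2}

Fix positive numbers $\nu_j$ and $\alpha_{ij}$, and a total mass $M>0$. The stationary system of \cite[Section 2]{cm}, with viscosity $\e\nu_j$, is
\begin{equation}\label{MFGe}
\left\{
\begin{aligned}
&-\e\nu_j u''+H_j(x,u')+\rho=V(m) &&\text{in } e_j,\\
&-\e\nu_j m'-m\,\pd_pH_j(x,u')=\Phi_j &&\text{in } e_j,\\
&\sum_{j\in Inc_i}\alpha_{ij}\nu_j\pd_ju(v_i)=0,\qquad \sum_{j\in Inc_i}\sigma_{ij}\Phi_j=0 &&i\in I,\\
&u_j(v_i)=u_k(v_i),\qquad \frac{m_j(v_i)}{\alpha_{ij}}=\frac{m_k(v_i)}{\alpha_{ik}} &&j,k\in Inc_i,\ i\in I,\\
&\int_\G u\,dx=0,\qquad \int_\G m\,dx=M,\qquad m\ge0.
\end{aligned}\right.
\end{equation}
The FP equation has been integrated once, and the unknown constant $\Phi_j$ is the flux along $e_j$. Conservation of the flux at the vertices implies
\begin{equation}\label{div}
\int_\G\Phi\,\eta'\,dx=0\qquad\text{for every Lipschitz function $\eta$ on $\G$.}
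\end{equation}
We normalize $V(0)=0$. The discussion in the rest of this section is only a motivation for the definitions of Section \ref{sec3}.

\medskip\noindent\emph{The edges.} For $\e=0$ the first two equations are algebraic in $(u',m)$. One expects the conditions containing $\alpha_{ij}$ to be absorbed by layers of width $\e$, which leaves
\begin{equation}\label{MFG0}
\left\{
\begin{aligned}
&H_j(x,u')+\rho=V(m),\qquad -m\,\pd_pH_j(x,u')=\Phi_j &&\text{in } e_j,\\
&u_j(v_i)=u_k(v_i),\qquad \sum_{j\in Inc_i}\sigma_{ij}\Phi_j=0 &&j,k\in Inc_i,\ i\in I,\\
&\int_\G u\,dx=0,\qquad \int_\G m\,dx=M,\qquad m\ge0 .
\end{aligned}\right.
\end{equation}

\medskip\noindent\emph{The vertices.} Suppose that $m=0$ near $v_i$. Suppose also that there are slopes $p_j$ which satisfy the Kirchhoff condition, for which the $H_j(v_i,p_j)$ have a common value $A_i$, and for which every drift $-\pd_pH_j(v_i,p_j)$ points towards $v_i$. Then an agent can stay near $v_i$ at the average cost $-A_i$. If $-A_i<\rho$, agents gather there until congestion cancels the advantage. They form a layer with density of order one and mass of order $\e$, which \eqref{MFG0} does not see.

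\medskip\noindent\emph{The empty regions.} A passage across an empty interval, against the drift, occurs at a rate of order $e^{-b/\e}$, where $b=\nu^{-1}\int[H_p(x,u')]^+dx$. On this scale all inhabited regions have the same weight, including the layers just described. In a stationary regime the outflow from a group of regions equals the inflow. The smallest exponents $b$ in the two directions should therefore agree, and this is a condition on $u$.

\section{Main results}\label{sec3}

We assume throughout that, for some $\delta,C>0$,
\begin{align}
&H_j\in C^2([0,l_j]\times\R),\qquad \pd^2_{pp}H_j>0,\label{H1}\\
&\delta|p|^2-C\le H_j(x,p)\le C|p|^2+C,\label{H2}\\
&V\in C([0,\infty))\text{ is strictly increasing},\qquad V(0)=0,\qquad V(+\infty)=+\infty.\label{V}
\end{align}
The condition $V(0)=0$ only shifts $\rho$. Convexity and \eqref{H2} imply $|H_p|\le C(1+|p|)$. Hence \cite[Theorem 1.13]{adlt}, applied to the coupling $V(M\,\cdot)$, shows that \eqref{MFGe} has a unique solution $(u_\e,m_\e,\rho_\e)$ with $u_\e$ of class $C^2$ and $m_\e$ of class $C^1$ on each closed edge. We denote its fluxes by $\Phi_j^\e$. By $m_\e(v_i)$ we mean any of the values of $m_\e$ at $v_i$; they differ by fixed factors.

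\begin{Definition}
A solution of \eqref{MFG0} is a triple $(u,m,\rho)$, with $u$ Lipschitz on $\G$ and $m$ bounded and continuous in $\G\setminus\cV$, which satisfies \eqref{MFG0} for some constants $\Phi_j$. The first equation holds in the viscosity sense in the open edges, hence almost everywhere. The second one holds almost everywhere.
\end{Definition}

\begin{Theorem}\label{thmA}
Assume \eqref{H1}-\eqref{V} and let $M>0$. System \eqref{MFG0} has a solution. All its solutions have the same density $\bar m$, constant $\bar\rho$ and fluxes $\bar\Phi_j$, and $\bar\rho$ is a strictly increasing function of $M$. The functions $m_\e$ are uniformly bounded and, as $\e\to0$,
\[
\rho_\e\to\bar\rho,\qquad\Phi_j^\e\to\bar\Phi_j,\qquad m_\e\to\bar m\quad\text{locally uniformly in }\G\setminus\cV.
\]
Every sequence $\e\to0$ has a subsequence along which $u_\e$ converges in $H^1(\G)$ to a function $u$ such that $(u,\bar m,\bar\rho)$ solves \eqref{MFG0}.
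\end{Theorem}

We call $u$ a \emph{first order solution} if $(u,\bar m,\bar\rho)$ solves \eqref{MFG0}. We now describe the one which is selected.

Let $h_j(x):=\min_pH_j(x,p)$. For $\lambda\ge h_j(x)$, let $p_j^-(x,\lambda)\le p_j^+(x,\lambda)$ be the roots of $H_j(x,\cdot)=\lambda$. At a vertex $v_i$, with the edges oriented away from it, set
\begin{equation}\label{Ai}
\Theta_i(\lambda):=\sum_{j\in Inc_i}\alpha_{ij}\nu_j\,p_j^+(v_i,\lambda),\qquad
A_i:=\min\Big\{\lambda\ge\max_{j\in Inc_i}h_j(v_i):\ \Theta_i(\lambda)\ge0\Big\}.
\end{equation}
The function $\Theta_i$ is continuous, strictly increasing and unbounded. Let $\Lambda$ be the set formed by
\begin{itemize}
\item the numbers $A_i$;
\item the local maximum values of the functions $h_j$ on $[0,l_j]$;
\item the numbers $\lambda$ such that $\lambda\ge\max_{\mathcal C}h$ and $\int_{\mathcal C}p^-(x,\lambda)\,dx=0$ for some oriented simple cycle $\mathcal C\subset\G$.
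\end{itemize}
The set $\Lambda$ does not depend on $M$. We say that the mass $M$ is \emph{regular} if $-\bar\rho\notin\Lambda$.

The \emph{inhabited set} is the compact set
\[
P:=\supp\bar m\ \cup\ \{v_i:\ A_i+\bar\rho>0\}.
\]
A vertex in $P\setminus\supp\bar m$ is a \emph{trap}, and a vertex outside $P$ is \emph{free}. A \emph{gap} is a connected component of $\G\setminus(P\cup\cV)$ together with an orientation. Thus a gap $G$ is an open interval of some edge $e_j$, going from a point $G^-$ to a point $G^+$. We denote the reversed gap by $\overline G$. There may be infinitely many gaps. The \emph{barrier} of $G$ for a first order solution $u$ is
\[
b_u(G):=\frac1{\nu_j}\int_G\big[\pd_pH_j(x,u')\big]^+dx .
\]
A \emph{route} is a finite sequence of gaps $G_1,\dots,G_n$ such that $G_k^+=G_{k+1}^-$ is a free vertex for each $k<n$. Its barrier is $\sum_kb_u(G_k)$. We let $B_u(X,Y)$ be the infimum of the barriers of the routes from $X$ to $Y$. A \emph{cut} is a partition of $P$ into two nonempty closed sets $S$, $S'$.

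Only finitely many gaps have a free endpoint or join the two sides of a given cut. Since $\G$ is connected, $B_u(S,S')$ is therefore finite and attained. The same is true of $B_u(P,y)$ for a free vertex $y$.

\begin{Definition}\label{balanced}
A first order solution $u$ is \emph{balanced} if
\begin{itemize}
\item[(i)] at every free vertex there starts a gap $G$ with $b_u(G)=0$;
\item[(ii)] $B_u(S,S')=B_u(S',S)$ for every cut $(S,S')$.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{thmB}
Assume \eqref{H1}-\eqref{V}. All but countably many masses are regular, and all but finitely many if the $H_j$ are real analytic on $[0,l_j]\times\R$. If $M$ is regular, there is exactly one balanced solution $\bar u$, and
\[
u_\e\to\bar u\qquad\text{in $H^1(\G)$ and uniformly, as $\e\to0$.}
\]
In this case, moreover, $\liminf_{\e\to0}m_\e(v_i)>0$ at every trap, and $-\e\log m_\e(v_i)\to B_{\bar u}(P,v_i)$ at every free vertex.
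\end{Theorem}

\begin{Theorem}\label{thmC}
There are a network with two edges, $C^\infty$ Hamiltonians satisfying \eqref{H1}-\eqref{H2} and a mass $M$ such that, for $V(m)=m$ and $\nu_j=\alpha_{ij}=1$, the functions $u_\e$ do not converge as $\e\to0$.
\end{Theorem}

\begin{Remark}
The weights enter Definition \ref{balanced} only through the set of traps. Hence $\bar u$ takes at most $2^{|I|}$ values as the weights vary among those for which $M$ is regular, and it can jump.

For example, let $\G=[-1,2]$ with vertices at the integers, $V(m)=m$ and $M=\nu_j=1$. Let $H=p^2$ on $[-1,0]$ and $H=(p+2)^2-2$ on $[0,2]$. Then $\bar\rho=1$, and $\bar m$ is the indicator function of $(-1,0)$. Let $\alpha_-$, $\alpha_+$ be the weights to the left and to the right of the vertex $1$, so that $\Theta(-\bar\rho)=3\alpha_--\alpha_+$ there. If $\alpha_+<3\alpha_-$, this vertex is free, and (i) gives $\bar u'=-1$ on $(0,2)$. If $\alpha_+>3\alpha_-$, it is a trap, and (ii) changes $\bar u'$ to $-3$ on $(1/2,1)$.
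\end{Remark}

\begin{Remark}
Let $H_j=\nu_j(p-a_j(x))^2-W_j(x)$ and let $M$ be regular. By \eqref{barrier} below,
\[
b_u(G)=u(G^+)-u(G^-)-\int_Gp^-(x,-\bar\rho)\,dx.
\]
Suppose that $P$ has finitely many components $P_k$, and fix a first order solution $u_0$. Then $\bar u-u_0$ is a constant $c_k$ on $P_k$, and $B_{\bar u}(P_k,P_l)=B_{u_0}(P_k,P_l)+c_l-c_k$. Condition (ii) becomes the max-balancing problem for the weights $-B_{u_0}(P_k,P_l)$. The $c_k$ are thus computed, up to a common constant, by the finite algorithm of \cite{ss}.
\end{Remark}

\subsection{Proof of Theorem \ref{thmA}}

Proposition \ref{apriori} in the Appendix gives, uniformly in $\e\in(0,1]$,
\begin{equation}\label{bounds}
|\rho_\e|+|\Phi^\e_j|+\|m_\e\|_\infty+\|u_\e'\|_\infty\le C,\qquad m_\e>0,\qquad \e|m_\e'|\le Cm_\e .
\end{equation}
We use the identity of Lasry and Lions in the following local form. Let $\tau\ge0$, and let $(p,\mu)$, with $\mu\ge0$, solve
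\begin{equation}\label{ode}
\tau p'=H(x,p)+\rho-V(\mu),\qquad \tau\mu'=-\mu H_p(x,p)-\Phi .
\end{equation}
If $(\tilde p,\tilde\mu)$, with $\tilde\mu\ge0$, solves the same system with constants $\tilde\rho,\tilde\Phi$, then
\begin{equation}\label{LL}
\tau\big[(p-\tilde p)(\mu-\tilde\mu)\big]'=(\rho-\tilde\rho)(\mu-\tilde\mu)-(\Phi-\tilde\Phi)(p-\tilde p)-D,
\end{equation}
where $D$ is the sum of three nonnegative terms:
\begin{align*}
D:={}&(V(\mu)-V(\tilde\mu))(\mu-\tilde\mu)+\mu\big[H(x,\tilde p)-H(x,p)-H_p(x,p)(\tilde p-p)\big]\\
&+\tilde\mu\big[H(x,p)-H(x,\tilde p)-H_p(x,\tilde p)(p-\tilde p)\big].
\end{align*}
For $\tau=0$ the left-hand sides of \eqref{ode} and \eqref{LL} are read as zero.

\medskip\noindent\emph{Step 1: uniqueness.} Take two solutions of \eqref{MFG0}, with masses $M$ and $\tilde M$. Integrating \eqref{LL} with $\tau=0$ and using \eqref{div}, we get
\[
(\rho-\tilde\rho)(M-\tilde M)=\int_\G D\,dx.
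\]
If $M=\tilde M$, then $m=\tilde m$, and $u'=\tilde u'$ a.e. in $\{m>0\}$. Hence $\rho=\tilde\rho$ and $\Phi=\tilde\Phi$. If $M>\tilde M$, the integral is positive, so $\rho>\tilde\rho$.

\medskip\noindent\emph{Step 2: convergence of the densities.} By \eqref{bounds}, along a subsequence we have $\rho_\e\to\rho$, $\Phi_j^\e\to\Phi_j$, and $u_\e\to u$ uniformly. Fix a point $x$ inside $e_j$. The system
\begin{equation}\label{equil}
H_j(x,\tilde p)+\rho=V(\tilde\mu),\qquad -\tilde\mu\,\pd_pH_j(x,\tilde p)=\Phi_j,\qquad\tilde\mu\ge0
\end{equation}
has a solution. Indeed, if $\Phi_j=0$, take $\tilde\mu=V^{-1}((h_j(x)+\rho)^+)$ and any root $\tilde p$ of the first equation. If $\Phi_j\ne0$, let $\tilde p$ minimize the coercive $C^1$ function
\[
p\mapsto\int_0^{H_j(x,p)+\rho}V^{-1}(s^+)\,ds+\Phi_jp ,
\]
and put $\tilde\mu=V^{-1}((H_j(x,\tilde p)+\rho)^+)$. The second equation holds at the minimum point. It forces $\tilde\mu>0$, which gives the first.

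Let $x_\e\to x$. By \eqref{bounds} and the equations, the functions $y\mapsto(u_\e',m_\e)(x_\e+\e\nu_jy)$ converge locally uniformly along a further subsequence. The limit $(p,\mu)$ is a bounded Lipschitz solution on $\R$ of \eqref{ode}, with $\tau=1$ and $x$ frozen. By \eqref{LL}, the bounded function $Q=(p-\tilde p)(\mu-\tilde\mu)$ satisfies
\[
Q'\le-(V(\mu)-V(\tilde\mu))(\mu-\tilde\mu)\le0 .
\]
The middle term is therefore integrable on $\R$. Since $\mu$ is Lipschitz, it follows that $\mu\to\tilde\mu$ at $\pm\infty$. Then $Q\to0$ at $\pm\infty$, so $Q\equiv0$ and $\mu\equiv\tilde\mu$.

We have shown that $m_\e(x_\e)\to m(x):=\tilde\mu$ whenever $x_\e\to x$. Consequently $m$ is continuous in $\G\setminus\cV$, and $m_\e\to m$ locally uniformly there. By \eqref{bounds}, $\int_\G m\,dx=M$.

\medskip\noindent\emph{Step 3: conclusion.} By stability, $u$ is a viscosity solution of $H(x,u')+\rho=V(m)$ in the open edges. Let $\chi\ge0$ be smooth, with compact support in an open edge. Testing the HJB equation with $\chi$ gives
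\[
\int\chi H(x,u_\e')\,dx\to\int\chi(V(m)-\rho)\,dx=\int\chi H(x,u')\,dx.
\]
On the other hand $u_\e'\rightharpoonup u'$, and \eqref{H1} and \eqref{bounds} give, for some $c>0$,
\[
H(x,u_\e')\ge H(x,u')+H_p(x,u')(u_\e'-u')+c|u_\e'-u'|^2.
\]
Hence $u_\e'\to u'$ in $L^2(\G)$. We can now pass to the limit, in the sense of distributions, in the second equation of \eqref{MFGe}. So $(u,m,\rho)$ solves \eqref{MFG0}. By Step 1, the whole family $(m_\e,\rho_\e,\Phi^\e)$ converges.\qed

\subsection{On the Hamilton-Jacobi-Bellman equation}

From now on $p^\pm(x)$ stands for $p_j^\pm(x,-\bar\rho)$. The first lemma holds for every mass.

\begin{Lemma}\label{structure}
\begin{itemize}
\item[(a)] If $\bar\Phi_j\ne0$, then $\inf_{e_j}\bar m>0$. If $\bar\Phi_j=0$, then $V(\bar m)=(h_j+\bar\rho)^+$ in $e_j$.
\item[(b)] Any two first order solutions have the same derivative a.e. in $P$.
\item[(c)] Let $(x_0,x_1)$ be an interval of $e_j$ where $\bar m=0$ and $h_j+\bar\rho<0$. For each first order solution $u$ there is $s\in[x_0,x_1]$ such that $u'=p^+$ in $(x_0,s)$ and $u'=p^-$ in $(s,x_1)$.
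\end{itemize}
\end{Lemma}
\begin{proof}
Let $p^0(x)$ be the minimizer of $H_j(x,\cdot)$. It is of class $C^1$ by \eqref{H1}.

(a) The first assertion follows from $|\bar\Phi_j|\le C\bar m$. Let $\bar\Phi_j=0$. Where $\bar m>0$ we have $u'=p^0$, hence $V(\bar m)=h_j+\bar\rho$. Almost everywhere in $\{\bar m=0\}$ we have $h_j+\bar\rho\le H_j(x,u')+\bar\rho=0$. The formula follows by continuity.

(b) Where $\bar m>0$, the equation for the flux determines $u'$. At any other point of $P\setminus\cV$, (a) gives $h_j+\bar\rho=0$. Therefore $u'=p^0$ at almost every such point.

(c) Let $U$ be a primitive of $p^0$. At a local minimum of $u-U$, the supersolution property would give $h_j+\bar\rho\ge0$. So $u-U$ has no local minimum in $(x_0,x_1)$. Hence it increases up to some point $s$ and decreases afterwards. Since $u'\in\{p^-,p^+\}$ a.e. and $p^-<p^0<p^+$, the claim follows.
\end{proof}

\begin{Lemma}\label{descent}
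Let $M$ be regular. Then $h_j+\bar\rho<0$ in every gap. At a free vertex $v_i$ we have $h_j(v_i)+\bar\rho<0$ for all $j\in Inc_i$, and $\Theta_i(-\bar\rho)>0$. If a first order solution satisfies condition (i) of Definition \ref{balanced}, then there is a route with zero barrier from each free vertex to $P$.
\end{Lemma}
\begin{proof}
An edge containing a gap has $\bar\Phi_j=0$. Since $-\bar\rho$ is not a local maximum value of $h_j$, any point of this edge where $h_j+\bar\rho\ge0$ is a limit of points where $h_j+\bar\rho>0$. Such a point belongs to $\supp\bar m$, and this proves the first claim. At a free vertex $A_i\le-\bar\rho$, and equality is excluded. The second claim then follows from \eqref{Ai}.

Lemma \ref{structure}(c) now applies to every gap $G$, and provides a switching point $s$. Since $H_p(x,p^+)>0>H_p(x,p^-)$ in $G$,
\begin{equation}\label{barrier}
b_u(G)=\frac1\nu\int_{G^-}^sH_p(x,p^+)\,dx=\max_{y\in[G^-,G^+]}\frac1\nu\int_{G^-}^yH_p(x,u')\,dx .
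\end{equation}
In particular, $b_u(G)=0$ if and only if $u'=p^-$ in $G$, and in that case $b_u(\overline G)>0$.

Start from a free vertex and follow gaps with zero barrier. If $P$ is never reached, some free vertex is visited twice. No gap is followed by its reverse, so we obtain an oriented simple cycle $\mathcal C$, disjoint from $P$, along which $u'=p^-$. Then $\int_{\mathcal C}p^-dx=\int_{\mathcal C}u'\,dx=0$, which contradicts $-\bar\rho\notin\Lambda$.
\end{proof}

The next result describes what is left of the Kirchhoff condition.

\begin{Proposition}\label{vertices}
Let $M$ be regular. Then $\liminf_{\e\to0}m_\e(v_i)>0$ at every trap. Every limit point $u$ of $u_\e$ satisfies condition (i) of Definition \ref{balanced}.
\end{Proposition}
\begin{proof}
Let $v_i$ be a trap. By Lemma \ref{structure}(a), $\bar\Phi_j=0$ and $h_j(v_i)\le-\bar\rho$ for all $j\in Inc_i$. Since $-\bar\rho<A_i$, we have $\Theta_i(-\bar\rho)<0$.

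Suppose that $m_\e(v_i)\to0$ along a sequence. Up to a subsequence, on each incident edge $(u_\e',m_\e)(\e\nu_jy)$ converges to a bounded solution $(p_j,\mu_j)$ of \eqref{ode} on $[0,\infty)$, with $\tau=1$, $x=v_i$, $\Phi=0$ and $\mu_j(0)=0$. The equation for $\mu_j$ is linear and homogeneous, so $\mu_j\equiv0$ and $p_j'=H_j(v_i,p_j)+\bar\rho$. Boundedness forces $p_j(0)\le p_j^+(v_i,-\bar\rho)$. The Kirchhoff condition then gives
\[
0=\sum_{j\in Inc_i}\alpha_{ij}\nu_jp_j(0)\le\Theta_i(-\bar\rho)<0,
\]
a contradiction.

Now let $v_i$ be free. By Lemma \ref{descent} we can choose $q_j$ strictly between $p_j^-(v_i,-\bar\rho)$ and $p_j^+(v_i,-\bar\rho)$, so that $\sum_j\alpha_{ij}\nu_jq_j>0$. There is $r>0$ such that $H_j(x,q_j)+\rho_\e<0$ for $x\in[0,r]$ and small $\e$. By the Kirchhoff condition, some $j$ satisfies $\pd_ju_\e(v_i)<q_j$ along a subsequence of the sequence converging to $u$. Since $V\ge0$, we have $u_\e''<0$ at every point of $[0,r]\subset e_j$ where $u_\e'=q_j$. Hence $u_\e'\le q_j$ in $[0,r]$, and $u'\le q_j<p^+$ near $v_i$ on $e_j$. By Lemma \ref{structure}(c), $u'=p^-$ in the whole gap which leaves $v_i$ along $e_j$.
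\end{proof}

\subsection{On the Fokker-Planck equation}

Set $w_\e:=-\e\log m_\e$. By \eqref{bounds}, these functions are equi-Lipschitz on the edges, their jumps at the vertices are $O(\e)$, and $\min w_\e=O(\e)$. Hence any sequence $\e\to0$ has a subsequence along which
\begin{equation}\label{subseq}
u_\e\to u\ \text{ in }H^1(\G),\qquad w_\e\to w\ \text{ uniformly},
\end{equation}
where $w\ge0$ is Lipschitz on $\G$. By Theorem \ref{thmA}, $w=0$ on $\supp\bar m$. If $M$ is regular, Proposition \ref{vertices} gives $w=0$ on the whole of $P$.

For a first order solution $u$, we put $\psi_u:=0$ on $P$ and $\psi_u(y):=B_u(P,y)$ at each free vertex $y$.

\begin{Proposition}\label{balance}
Let $M$ be regular and assume \eqref{subseq}. Then $w=\psi_u$ on $P\cup\cV$, and $u$ is balanced.
\end{Proposition}
\begin{proof}
\emph{Step 1: conservation of the flux on the exponential scale.} For a gap $G$, define
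\[
\Psi_\e(y):=\frac1\nu\int_{G^-}^yH_p(x,u_\e')\,dx,\qquad
F_\e(G):=\frac{\e\nu\,m_\e(G^-)}{\int_Ge^{\Psi_\e/\e}\,dy},
\]
where the values of $m_\e$ are taken from inside $G$. In the orientation of $G$, the FP equation reads $\e\nu(m_\e e^{\Psi_\e/\e})'=-\Phi^\e e^{\Psi_\e/\e}$. The function which plays the role of $\Psi_\e$ for $\overline G$ is $\Psi_\e-\Psi_\e(G^+)$. Integrating over $G$, we therefore obtain
\begin{equation}\label{oneway}
\Phi^\e=F_\e(G)-F_\e(\overline G).
\end{equation}
By \eqref{subseq}, $\Psi_\e$ converges uniformly. Laplace's method and \eqref{barrier} give
\[
-\e\log F_\e(G)\to f(G):=w(G^-)+b_u(G).
\]

Let $X\subset P\cup\cV$ be such that $X$ and $(P\cup\cV)\setminus X$ are both closed and nonempty. These two sets are at positive distance, so finitely many gaps join them. Let $\eta$ be equal to $1$ on the first set, equal to $0$ on the second, and affine on each gap. Then $\eta$ is Lipschitz, and $\eta'=0$ a.e. outside those finitely many gaps. By \eqref{div} and \eqref{oneway}, the sum of $F_\e$ over the gaps leaving $X$ equals its sum over the gaps entering $X$. All the terms are positive, and hence
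\begin{equation}\label{cutid}
\min_{G\text{ leaves }X}f(G)=\min_{G\text{ enters }X}f(G).
\end{equation}

\emph{Step 2: $w=\psi_u$.} Let $y$ be a free vertex and take $X=\{y\}$. By Proposition \ref{vertices}, the left-hand side of \eqref{cutid} is $w(y)$. So $w(y)\le w(G^-)+b_u(G)$ for each gap $G$ ending at $y$. Iterating along a route, we get $w\le\psi_u$.

Suppose that $w<\psi_u$ at some free vertices. Let $t$ be the least value of $w$ at these vertices, and let $X$ consist of those among them where $w=t$. By Lemma \ref{descent}, some gap with zero barrier leaves $X$. By \eqref{cutid}, some gap $G$ enters $X$ with $w(G^-)+b_u(G)\le t$. Since $G^-\notin X$ and $w(G^-)\le t$, we must have $w(G^-)=\psi_u(G^-)$. Then
\[
\psi_u(G^+)\le\psi_u(G^-)+b_u(G)\le t=w(G^+),
\]
which contradicts $G^+\in X$.

\emph{Step 3: the cuts.} Let $(S,S')$ be a cut and $\beta:=B_u(S,S')$. By symmetry, it is enough to prove that $B_u(S',S)\le\beta$. Let $X$ consist of $S$ and of the free vertices from which there is a route to $S$ with zero barrier. An optimal route from $S$ to $S'$ leaves $X$, and by Step 2 it does so through a gap on which $f\le\beta$. By \eqref{cutid}, some gap $G$ enters $X$ from a point $y$ with
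\begin{equation}\label{enter}
\psi_u(y)+b_u(G)\le\beta .
\end{equation}
From $G^+$ one reaches $S$ with zero barrier. So if $y\in S'$ the proof is complete.

Otherwise $y$ is a free vertex outside $X$. Then $b_u(G)>0$, and so $\psi_u(y)<\beta$. Moreover, the route from $y$ given by Lemma \ref{descent} ends in $S'$, which implies $B_u(S,y)\ge\beta$. It follows that $\psi_u(y)=B_u(S',y)$, and \eqref{enter} gives $B_u(S',S)\le\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}

Each local maximum value of $h_j$ is the maximum of $h_j$ over the intersection of $[0,l_j]$ with an interval with rational endpoints. These values therefore form a countable set. If $H_j$ is analytic, so is $h_j$, and the set is finite. Each oriented simple cycle contributes at most one point to $\Lambda$, because $p^-$ is strictly decreasing in $\lambda$. Since $M\mapsto\bar\rho$ is injective, the first assertion follows.

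Let $M$ be regular. By Theorem \ref{thmA} and Propositions \ref{vertices} and \ref{balance}, it only remains to show that two balanced solutions $u$ and $\tilde u$ coincide.

Put $z=u-\tilde u$. By Lemma \ref{structure}(b), $z'=0$ a.e. in $P$, so $z(P)$ has measure zero. Let $s$, $\tilde s$ be the switching points of $u$, $\tilde u$ in a gap $G$. Then
\begin{equation}\label{signs}
z(G^+)-z(G^-)=\int_{\tilde s}^s(p^+-p^-)\,dx,\qquad b_u(G)-b_{\tilde u}(G)=\frac1\nu\int_{\tilde s}^sH_p(x,p^+)\,dx,
\end{equation}
and both quantities have the sign of $s-\tilde s$. Let $\cD$ be the set of gaps with $s\ne\tilde s$; it is invariant under reversal. If $\cD$ is empty, then $z=0$. Suppose that it is not, and set
\[
t:=\inf_{G\in\cD}\min\big\{\psi_u(G^-)+b_u(G),\ \psi_{\tilde u}(G^-)+b_{\tilde u}(G)\big\}.
\]

\noindent\emph{Step 1: the infimum is attained.} Suppose that it is not. Then $\cD$ is infinite, and all but finitely many of its gaps have both endpoints in $P$. The lengths of these gaps tend to zero, and so do their barriers. Hence $t=0$, and these barriers are all positive.

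The difference $b_u(G)-b_u(\overline G)$ is a strictly increasing function of the switching point. For $G\in\cD$ it therefore cannot vanish for both $u$ and $\tilde u$. Exchanging $u$ and $\tilde u$ if necessary, we find an edge containing infinitely many gaps, with endpoints in $P$, whose two barriers $b_u(G)$ and $b_u(\overline G)$ are positive and different.

Choose two of them, $G_1$ and $G_2$, so that both barriers of $G_2$ are smaller than both barriers of $G_1$. Let $S$ be the part of $P$ in the closed segment of the edge between $G_1$ and $G_2$, and let $S'=P\setminus S$. This is a cut, and the only routes between $S$ and $S'$ are $G_1$, $G_2$ and their reverses. So $B_u(S,S')$ and $B_u(S',S)$ are the two barriers of $G_2$. This contradicts condition (ii).

By symmetry, we may now assume that $\psi_u(G_0^-)+b_u(G_0)=t$ for some $G_0\in\cD$.

\medskip\noindent\emph{Step 2: if a route starts in $P$ and its barrier for $u$ is at most $t$, then $z(G^+)\le z(G^-)$ for each of its gaps $G$.}
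By \eqref{signs}, we have to prove that $b_u\le b_{\tilde u}$ on each gap of the route. This is clear if the route avoids $\cD$. Otherwise, let $G$ be its first gap in $\cD$. The preceding gaps have the same total barrier $\gamma$ for $u$ and for $\tilde u$. The definition of $t$ gives
\[
t\le\gamma+b_u(G)\qquad\text{and}\qquad t\le\gamma+b_{\tilde u}(G).
\]
The whole route has barrier at most $t$, so the first inequality is an equality and $b_u=0$ on all later gaps. The second inequality then gives $b_u(G)\le b_{\tilde u}(G)$.

\medskip\noindent\emph{Step 3: conclusion.} Concatenate an optimal route for $u$ from $P$ to $G_0^-$, the gap $G_0$, and a route from $G_0^+$ to $P$ with zero barrier for $u$. The first or last part is omitted if the corresponding endpoint of $G_0$ lies in $P$. We obtain a route with barrier $t$ from a point $x\in P$ to a point $y\in P$. It contains $G_0\in\cD$, so Step 2 and \eqref{signs} give $z(y)<z(x)$.

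Choose $c\in(z(y),z(x))\setminus z(P)$. The sets $S=P\cap\{z>c\}$ and $S'=P\cap\{z<c\}$ form a cut, and $B_u(S,S')\le t$. Since $u$ is balanced, there is a route from $S'$ to $S$ with barrier at most $t$. Along it $z$ passes from a value below $c$ to a value above $c$. This contradicts Step 2.\qed

\subsection{Proof of Theorem \ref{thmC}}

We place one vertex exactly at the threshold $A_i+\bar\rho=0$, and we choose the other two layers so that their contributions to the mass cancel. A flat oscillating potential then decides whether the first vertex is inhabited.

Let $\G=[-1,1]$, with edges $e_1=[-1,0]$ and $e_2=[0,1]$, and let $M=2$. Choose $\theta\in(0,1)$ with $(1-\theta)^2(1+\theta)=\theta$. Set $a=1/(1-\theta)$ and $\kappa=(a-1/a)/2>0$. Then
\begin{equation}\label{tuning}
a=\frac{1-\theta^2}{\theta}=\kappa+\sqrt{1+\kappa^2},\qquad \sqrt{1+\kappa^2}-\kappa=1-\theta .
\end{equation}
Fix $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le1$ and $\chi\not\equiv0$, and put
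\[
\e_{n+1}=\e_n^4,\qquad c_n=\exp(-\e_n^{-1/2}),\qquad W(y)=\sum_{n\ge1}(-1)^nc_n\,\chi(y/\e_n).
\]
For $\e_1$ small, the terms have disjoint supports, $W\in C^\infty$, $\supp W\subset[0,1/4]$ and $|W|\le\kappa^2/100$. The Hamiltonians are
\[
H_1(x,p)=(p-a)^2,\qquad H_2(x,p)=(p-\kappa)^2-2-\kappa^2-W(1-x).
\]
All fluxes vanish, $u_\e'(\pm1)=0$, and $u_\e'$ and $m_\e$ are continuous at $0$. By Lemma \ref{structure}(a), $\bar\rho=2$, with $\bar m=2$ in $e_1$ and $\bar m=0$ in $e_2$.

Consider a subsequence of $\e=\e_n$ along which $n$ has a fixed parity and \eqref{subseq} holds. In $e_2$ we have $w(0)=0$ and $w'=2(u'-\kappa)$, so $w(1)=2(u(1)-u(0)-\kappa)$. The theorem follows if we show that
\begin{equation}\label{parity}
w(1)=0\ \text{ if $n$ is odd},\qquad w(1)>0\ \text{ if $n$ is even}.
\end{equation}
By Lemma \ref{structure}(c), $u'-\kappa=\pm\sqrt{\kappa^2+W(1-x)}$, with the sign $+$ in some interval $(0,s)$ and the sign $-$ in $(s,1)$. Since $w\ge0$, it follows that $w>0$ in $(0,1)$. Below, $\esm$ denotes any quantity which is $O(e^{-c/\e})$ for some $c>0$. In particular, $m_\e(1/2)=\esm$.

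\medskip\noindent\emph{Step 1: the ergodic constant.} Let $d_\e:=\rho_\e-2$ and $N_\e:=\int_{1/2}^1m_\e\,dx$. We claim that
\begin{equation}\label{de}
d_\e\le\esm,\qquad |d_\e|\le CN_\e+\esm .
\end{equation}
Put $T=\tanh\big(\frac{x+1}\e+\operatorname{artanh}\theta\big)$ and $Z=\frac{\kappa x}\e+\operatorname{arsinh}\kappa$, and define
\[
(\tilde p,\tilde\mu)=\Big(a+T-\frac1T,\ 2T^2\Big)\ \text{ in }[-1,0],\qquad
(\tilde p,\tilde\mu)=\Big(\kappa+\kappa\coth Z,\ \frac{2\kappa^2}{\sinh^2Z}\Big)\ \text{ in }[0,\tfrac12].
\]
Differentiation shows that this uniformly bounded pair solves \eqref{ode} in both intervals, with $\tau=\e$, $\rho=2$ and $\Phi=0$. By \eqref{tuning}, $\tilde p(-1)=0$, the jumps of $\tilde p$ and $\tilde\mu$ at $0$ are $\esm$, and
\[
\int_{-1}^{1/2}\tilde\mu\,dx=2-2\e(1-\theta)+2\e\big(\sqrt{1+\kappa^2}-\kappa\big)+\esm=2+\esm .
\]
Integrate \eqref{LL}, for $(u_\e',m_\e)$ and $(\tilde p,\tilde\mu)$, over the two intervals. The boundary terms add up to $\esm$, so
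\[
\int_{-1}^{1/2}D\,dx=-d_\e N_\e+\esm,\qquad D=(m_\e-\tilde\mu)^2+(m_\e+\tilde\mu)(u_\e'-\tilde p)^2 .
\]
Next, subtract the equations for $u_\e'$ and $\tilde p$, and test with a fixed smooth function of integral one supported in $(-1,0)$. Since $\tilde\mu\ge2\theta^2$ there, we get $d_\e^2\le C\int_{-1}^0D\,dx$. Thus $C^{-1}d_\e^2+d_\e N_\e\le\esm$, which implies \eqref{de}.

\medskip\noindent\emph{Step 2: the oscillation of $W$.} Let $\e=\e_n$, and let $E$ satisfy $e^{-Cy/\e}\le E(y)\le e^{-\kappa y/\e}$ in $[0,1/4]$, with $C$ independent of $n$. Then, for some $c>0$ and all large $n$,
\begin{equation}\label{osc}
(-1)^n\int_0^{1/2}WE\,dy\ge c\,\e_nc_n .
\end{equation}
Indeed, the $n$-th term of $W$ contributes at least $\e_nc_ne^{-2C}\int\chi$. The later terms contribute $O(\e_{n+1}c_n)$. The earlier ones are supported in $y\ge\e_{n-1}$ and contribute $O(\exp(-\kappa\e_n^{-3/4}))$. Note that $\e_nc_n$ is eventually larger than any quantity $\esm$.

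Set $r(y)=-u_\e'(1-y)$ and $\mu(y)=m_\e(1-y)$. These functions are uniformly bounded, and
\begin{equation}\label{riccati}
\e r'=r^2+2\kappa r-W-\mu+d_\e,\qquad \e\mu'=-2(r+\kappa)\mu,\qquad r(0)=0 .
\end{equation}

\noindent\emph{Step 3: $n$ odd.} Suppose that $w(1)>0$. Then $\mu=\esm$ uniformly in $[0,1/2]$, and $d_\e=\esm$ by \eqref{de}. With $E=e^{-2\kappa y/\e}$ we have $\e(rE)'=(r^2-W-\mu+d_\e)E$. Integrating gives
\[
\int_0^{1/2}WE\,dy=\int_0^{1/2}r^2E\,dy+\esm,
\]
which contradicts \eqref{osc}.

\medskip\noindent\emph{Step 4: $n$ even.} Suppose that $w(1)=0$. The bound on $|W|$ then forces $s<2/3$, so $r+\kappa$ converges in $L^2(1/4,1/3)$ to a positive function. For small $\e$, \eqref{riccati} gives $r'<0$ wherever $r=-\kappa$. Thus if $r+\kappa\le0$ at some point, the same holds at all later points. Hence $r+\kappa>0$ in $[0,1/4]$ for large $n$.

The function $E=(\mu/\mu(0))^{1/2}e^{-\kappa y/\e}$ solves $\e E'=-(r+2\kappa)E$, so it satisfies the bounds of Step 2. Moreover $\e(rE)'=(d_\e-W-\mu)E$, and therefore
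\[
\int_0^{1/2}WE\,dy\le d_\e^+\int_0^{1/2}E\,dy+CE(1/2).
\]
Since $w(1)=0$, we have $\mu(0)=e^{o(1)/\e}$, and so $E(y)\le e^{(o(1)-\kappa y)/\e}$. By \eqref{de}, the right-hand side above is $\esm$. This contradicts \eqref{osc} and completes the proof of \eqref{parity}.\qed

\begin{Remark}
The potential $W$ is not analytic. We do not know whether convergence can fail at one of the finitely many exceptional masses when the data are analytic.
\end{Remark}

\appendix
\section{Appendix}\label{appendix}
\subsection{Auxiliary estimates for the viscous system}

\begin{Proposition}\label{apriori}
Under \eqref{H1}-\eqref{V}, the bounds \eqref{bounds} hold with a constant $C$ independent of $\e\in(0,1]$.
\end{Proposition}
\begin{proof}
We drop the index $\e$ and write $p=u'$. On $e_j$, the pair $(p,m)$ solves \eqref{ode} with $\tau=\e\nu_j$.

\emph{Step 1: $\rho$ and $\Phi$.} Multiply the HJB equation by $m$ and integrate by parts. The vertex terms vanish by the transition conditions. Using \eqref{div} with $\eta=u$, we find
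\[
\rho M=\int_\G mV(m)\,dx+\int_\G m\,(pH_p-H)\,dx\ge\int_\G mV(m)\,dx+c\int_\G mH_p^2\,dx-C .
\]
Here we used $pH_p-H=\sup_q\,(qH_p-H(x,q))$ and \eqref{H2}.

Next, test the HJB equation with a fixed function $\chi=\zeta^2$, where $\zeta$ is smooth with compact support in an open edge and $\int\chi=M$. Since $|\e\nu p\chi'|\le\delta\chi p^2+C$, we get
\[
\rho M\le\int_\G V(m)\chi\,dx+C\le\frac12\int_\G mV(m)\,dx+C .
\]
The last inequality follows by treating the sets $\{m\ge2\|\chi\|_\infty\}$ and $\{m<2\|\chi\|_\infty\}$ separately. The two estimates bound $\int mV(m)$, $\int mH_p^2$ and $|\rho|$. Testing the FP equation with a fixed smooth function of integral one, supported inside $e_j$, then bounds $|\Phi_j|$.

\emph{Step 2: the density.} Choose $K>0$ such that $H_p\le-2$ for $p\le-K$, on every edge and for both orientations. Choose $R$, independent of $\e$, such that
\[
R\ge\max_j|\Phi_j|,\qquad V(R)>1+|\rho|+\max_{x,\,|q|\le K}\big(|H(x,q)|+|H_p(x,q)|\big).
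\]
We claim that
\begin{equation}\label{propag}
p(x_0)\le0\ \text{ and }\ m(x_0)>e^KR\quad\Longrightarrow\quad m\ge e^{-K}m(x_0)\ \text{ in }[x_0,l_j].
\end{equation}
As long as $m>R$, we have $p'<0$ wherever $p=0$, so $p$ stays nonpositive. On the same interval, the function $\xi=\log m-\max\{p,-K\}$ is nondecreasing. Indeed,
\begin{align*}
\e\nu\xi'&=V(m)-H-\rho-H_p-\Phi/m>0&&\text{where }-K<p\le0,\\
\e\nu\xi'&=-H_p-\Phi/m\ge1&&\text{a.e. in }\{p\le-K\}.
\end{align*}
So $\log m\ge\xi-K\ge\log m(x_0)-K>\log R$, and \eqref{propag} follows by continuation.

At each vertex, the Kirchhoff condition provides an edge with $\pd_ju(v_i)\le0$. By \eqref{propag} and the mass constraint, $m_j(v_i)\le e^K\max\{R,M/l_j\}$. The transition conditions then bound all the values of $m$ at $v_i$. At an interior point $x_0$, orient the edge so that $p(x_0)\le0$. Then \eqref{propag} gives $m(x_0)\le e^K\max\{R,m_j(l_j)\}\le C$.

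\emph{Step 3: the gradient.} By Steps 1 and 2, there is $K_1>\max_j2\nu_j/(\delta l_j)$ such that $\e\nu p'\ge\delta p^2/2$ wherever $p\ge K_1$. If $\pd_ju(v_i)\ge K_1$, then $p$ would blow up within distance $2\e\nu_j/(\delta K_1)<l_j$. Hence all the derivatives $\pd_ju(v_i)$ are smaller than $K_1$. By the Kirchhoff condition they are also larger than $-K_2$, for some $K_2\ge K_1$.

If $|p(x_0)|>K_2$ at some point, orient the edge so that $p(x_0)>K_2$. Then $p$ increases in $[x_0,l_j]$, and $\pd_ju<-K_2$ at the final vertex. This is impossible.

\emph{Step 4: the logarithm of the density.} Fix $L>\max_j\nu_j/l_j$, independent of $\e$, with $|H_p(x,u')|\le L$. Orient each edge so that $\Phi_j\ge0$, and consider an edge with $\Phi_j>0$. If $m(x_0)\le\Phi_j/(2L)$, then the FP equation gives
\begin{equation}\label{decay}
\e\nu_jm'\le-\Phi_j/2\qquad\text{in }[x_0,l_j].
\end{equation}
For $x_0=0$ this would make $m$ negative. Thus $m_j(0)>\Phi_j/(2L)$.

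By conservation of the flux, some edge $e_k$ starts at the final vertex of $e_j$ and has $\Phi_k\ge\Phi_j/|J|$. The bound just proved for $m_k(0)$ and the transition conditions give $m_j(l_j)\ge c\,\Phi_j$, where we may take $c\le1/(2L)$. By \eqref{decay}, it follows that $m\ge c\,\Phi_j$ in the whole of $e_j$.

Hence $|\Phi_j|\le Cm$ on every edge, and the FP equation gives $\e|m'|\le Cm$. Finally, if $m$ vanished at one point, then Gronwall's lemma and the transition conditions would give $m\equiv0$ on $\G$. This contradicts $M>0$.
\end{proof}

\end{document}
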